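# Universality and undecidability in the matrix model of RNA with a Penner interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random matrix model of RNA with a logarithmic (Penner) interaction is studied with base-dependent couplings, at fixed length and large matrix size $N$. If the pairing weights may have either sign, the model is universal. Take any unitary multi-matrix model with a real single-trace polynomial action, such as Yang–Mills theory on a finite lattice, and any $\epsilon>0$. Then some chain reproduces it in equilibrium, at matrix size $\lfloor N/4\rfloor$, to within a factor $e^{\epsilon N^2}$ in every probability. The weights can be taken positive and arbitrarily close to the homopolymer value if two of the matrices are conditioned to be definite. It follows that no algorithm approximates the planar partition function or the planar free energy for general signed weights, although the minimum of the action is given by a convex program.

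---

The matrix model of Orland and Zee [1] attaches an $N\times N$ Hermitian matrix to each of the $L$ bases of an RNA chain and sorts the foldings by genus [2]. Its weight is Gaussian, and its planar limit is computed for arbitrary pairing weights by a recursion in $O(L^3)$ steps. Garg, Bhadola and Deo [3] added a Penner term at each base. They analysed uniform couplings, where a single matrix remains. Following work on gapped matrix models [4,5], they proposed the model as a setting for multiple solutions and glassy behaviour. This Letter asks how complicated the model becomes when the couplings depend on the bases, and whether it can still be solved.

Write $\operatorname{tr}$ for the normalized trace and $\|X\|^2=\operatorname{tr}X^*X$. A *chain* consists of a length $L$, a real positive definite matrix $V$ and numbers $t_i=1/W_i>0$. Its action, normalization and partition function are those of [3]:

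$$S(\phi)=\frac12\sum_{i,j}(V^{-1})_{ij}\operatorname{tr}\phi_i\phi_j-\sum_i t_i\operatorname{tr}\log|\phi_i|, \tag{1}$$

$$A_L(N)=\int d\phi\,e^{-N^2S(\phi)},\qquad Z_L(N)=\Big\langle \operatorname{tr}\prod_{i=1}^L(1+\phi_i)\Big\rangle . \tag{2}$$

Each field $\phi_i$ runs over all Hermitian matrices. Lebesgue measure is normalized by $\int e^{-N^2\|\phi\|^2/2}d\phi=1$.

The models to be simulated have unitary variables $U_1,\dots,U_k\in U(n)$ and

$$H(U)=\sum_w c_w\operatorname{Re}\operatorname{tr}w(U),\qquad \mu_n(dU)=I_n^{-1}e^{-n^2H(U)}dU . \tag{3}$$

The sum is over finitely many words in the $U_j^{\pm1}$, the $c_w$ are real, $dU$ is Haar measure and $I_n$ is the normalization. Put $[U]=\begin{pmatrix}0&U\\U^*&0\end{pmatrix}\oplus1\oplus(-1)$, a matrix of size $4n$. Such matrices are padded with zeros when $N$ is not a multiple of 4.

**Theorem 1.** *For every $H$ and $\epsilon>0$ there is a chain with the following property. For all large $N$ and $n=\lfloor N/4\rfloor$, there is a measurable map $\phi\mapsto U\in U(n)^k$ such that:*

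*(a) The law of $U$ has a density with respect to $\mu_n$ lying between $e^{-\epsilon N^2}$ and $e^{\epsilon N^2}$.*

*(b) Except with probability $e^{-N^2/2}$, $k+3$ prescribed fields are, after a common unitary conjugation and a common sign, within $\epsilon$ in $\|\cdot\|$ of*
$$\operatorname{diag}(1,1,-1,-1),\quad \operatorname{diag}(1,-1,1,-1),\quad [1],\ [U_1],\dots,[U_k].$$

*(c) For a second chain, independent of $N$ and with normalization $A'$, one has $|\log A_L-\log A'-\log I_n|\le\epsilon N^2$.*

*For rational $c_w$ and $\epsilon$, both chains can be taken rational and computed from these data.*

Part (b) says that the $U_j$ are actually present among the fields, since $[U][1]=\operatorname{diag}(U,U^*,1,1)$.

**Theorem 2.** *There is an algorithm that turns a Turing machine into a rational chain such that $\liminf_N Z_L(N)\ge1.9$ if the machine halts and $\limsup_N Z_L(N)\le1.8$ if it does not. Also, no algorithm computes $\limsup_N N^{-2}\log A_L(N)$ to within an additive error 1 for all rational chains.*

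These two theorems place no restriction on the signs of the $V_{ij}$. The next one reaches positive weights, at the price of fixing two signatures. Signatures are conserved along continuous paths of finite action.

**Theorem 3.** *Let $H$, $\epsilon>0$ and $v>0$ be given. There is a chain with $|V_{ij}-v|\le\epsilon$ for all $i,j$ whose law, conditioned on $\phi_{L-1}>0>\phi_L$, satisfies (a). After the fields are multiplied by a constant, it also satisfies the approximation in (b) with probability tending to one.*

The notion of a universal model is taken from De las Cuevas and Cubitt [6], who established it for classical spins. That the *minimum* of a general trace polynomial is uncomputable follows from MIP\*=RE [7,8], which is also the source of undecidability here. That fact does not apply directly to (1), whose minimum is easy. With $Y_{ij}=\operatorname{tr}\phi_i\phi_j$, Jensen's inequality gives

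$$S(\phi)\ge\tfrac12\sum_{i,j}(V^{-1})_{ij}Y_{ij}-\tfrac12\sum_it_i\log Y_{ii}.$$

When $2^L$ divides $N$, equality is attained for every Gram matrix $Y$ by linear combinations of anticommuting reflections, as in Tsirelson's theorem [9]. So $\min S$ is then a convex program.

The simulation must therefore be driven by entropy. This is a form of order by disorder [10]; see [11] for entropic selection in low-temperature matrix models. Entropy is first used to force one field close to $\pm1$. Logarithms expanded around this field supply cubic vertices, and cubic vertices multiply unitary matrices.

## Volumes and gadgets

Parameters are always fixed first, and $N$ is then taken large. Constants $C$ do not depend on $N$ or on the parameter being chosen. The notation $x\pm\epsilon$ means a number within $\epsilon$ of $x$. A *reflection* is a Hermitian $s$ with $s^2=1$, and it is *balanced* if $\operatorname{Tr}s\in\{0,1\}$. Let $\nu$ be the uniform law on balanced reflections.

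### Volumes

Szarek [12] proved that $U(N)$ and the Grassmannian of $r$-planes have $\eta$-nets, in operator norm, of sizes at most $(C/\eta)^{N^2}$ and $(C/\eta)^{2r(N-r)}$. Together with the Gaussian normalization, this gives the first two of the following facts. Here $0<\eta\le1$ and $C$ is absolute.

(V1) A $\|\cdot\|$-ball of radius $\eta$ has volume at most $(C\eta)^{N^2}$. An operator norm ball of radius $\eta$ has measure at least $(\eta/C)^{N^2}$, for Lebesgue measure, Haar measure or $\nu$.

(V2) The matrices within $\|\cdot\|$-distance $\eta$ of the reflections with $\operatorname{tr}s=m$ have volume at most $C^{N^2}\eta^{(1+m^2)N^2/2}$.

(V3) Let $D$ have eigenvalues $d_1\le\dots\le d_N$, and put
$$E_\eta(D)=\sum_{a,b}\log(\eta+|d_a-d_b|).$$
Let $\mathcal T_\eta(D)$ be the set of matrices whose $a$-th eigenvalue lies in $d_a+\frac\eta N[a-\frac12,a]$ for every $a$. Its volume is at least $C^{-N^2}e^{E_\eta(D)}$.

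To prove (V3), note that the eigenvalues $x_a$ of a matrix in $\mathcal T_\eta(D)$ satisfy
$$|x_a-x_b|\ge(\eta+|d_a-d_b|)\,|a-b|/2N.$$
Now use Weyl's formula, whose constant is $e^{O(N^2)}$, and $\prod_{a\ne b}(|a-b|/2N)\ge C^{-N^2}$.

### Reweighting

Call a random variable $\Delta\ge0$ *$R$-small* if $\mathbb E\,e^{RN^2\Delta^2}\le e^{N^2/R}$ for large $N$. By Hölder's inequality, a sum of $j$ variables that are $j^2R$-small is $R$-small.

**Lemma 1.** *Let $\Delta$ be $R$-small and independent of $Y$. Let $|\xi|\le\epsilon+C\Delta(1+\Delta)$, with $\epsilon\le1/2$. If $R\ge R(C,\epsilon)$, then reweighting by $e^{-N^2(f(Y)+\xi)}$ multiplies the law of $Y$ by $e^{-N^2(f(Y)\pm2\epsilon)}$. Under the normalized reweighted law, $\Pr(\Delta>\epsilon)\le e^{-N^2}$.*

*Proof.* For large $R$ one has $|\xi|\le\frac32\epsilon+\frac R2\Delta^2$. This gives the upper bound on $\mathbb E[e^{-N^2\xi}\mid Y]$, and Jensen's inequality gives the lower bound. Restricting to $\Delta>\epsilon$ gains a factor $e^{-R\epsilon^2N^2/2}$ in the upper bound. ∎

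**Lemma 2.** *Let $\mathcal P\ge0$ be a $C$-Lipschitz function of a fixed number of Haar unitaries or $\nu$-distributed reflections, with $\min\mathcal P=o(1)$. Suppose that $\Delta$ is bounded and $\Delta\le C\mathcal P^{1/4}+o(1)$. Under the law tilted by $e^{-\kappa N^2\mathcal P}$, $\Delta$ is $R$-small once $\kappa$ is large.*

*Proof.* Apply (V1) to a ball of radius $1/\kappa$ around a minimizer. The normalization is at least $(C\kappa)^{-CN^2}$. Hence $\mathcal P>\kappa^{-1/2}$ has probability at most $e^{-N^2(\sqrt\kappa-C\log\kappa)}$. ∎

### Gadgets

A *gadget* with inputs $x$ and internal fields $y$ is, up to an additive constant, an action
$$T(x,y)=Q(x,y)-\sum_\alpha t_\alpha\operatorname{tr}\log|y_\alpha|,\qquad t_\alpha>0.$$
Here $Q$ is a real combination of traces of products of two of the matrices, and $Q(0,y)$ is positive definite. Its *effective potential* is
$$F(x)=-N^{-2}\log\int e^{-N^2T(x,y)}dy.$$
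Effective potentials of gadgets with disjoint internal fields add.

**Lemma 3.** *$F$ is even, and $|F(x)-F(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$.*

*Proof.* Let $B(x,y)$ be the mixed part of $Q$. Then $F(x)-F(0)=Q(x,0)-\Lambda(x)$, where
$$\Lambda(x)=N^{-2}\log\langle e^{-N^2B(x,y)}\rangle_{0}$$
and the average is taken at $x=0$. The function $\Lambda$ is convex and even, so $\Lambda\ge0$. Moreover $|B|\le\frac12Q(0,y)+C\|x\|^2$. Rescaling $y$ gives
$$\langle e^{N^2Q(0,y)/2}\rangle_0=2^{N^2\sum_\alpha(1+t_\alpha)/2}.$$
Thus $0\le\Lambda\le C(1+\|x\|^2)$, and convexity gives the Lipschitz bound. ∎

## Entropic selection of the unit matrix

Put $\Gamma(y)=\frac12y^2-\log|y|-\frac12$. Then $\Gamma(y)\ge\frac12(|y|-1)^2$ everywhere, and $\Gamma(y)\le3(|y|-1)^2$ when $\big||y|-1\big|\le\frac12$.

### One field

Let $s(\phi)$ be the balanced reflection that equals $+1$ on the top $\lceil N/2\rceil$ eigenvectors of $\phi$.

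**Lemma 4.** *Under the action $\beta\operatorname{tr}\Gamma(\phi)$, $s(\phi)$ has law $\nu$ and is independent of $\|\phi-s(\phi)\|$. This distance is $R$-small once $\beta$ is large.*

*Proof.* The eigenvectors are Haar distributed and independent of the eigenvalues. Put $d=\|\phi-\operatorname{sign}\phi\|$ and $m=\operatorname{tr}\operatorname{sign}\phi$. Then
$$\|\phi-s\|\le d+(2|m|+2/N)^{1/2}.$$
By (V3) at scale $\beta^{-1/2}$, the total mass is at least $C^{-N^2}\beta^{-N^2/4}$.

Now set $\eta=\beta^{-1/2}\log\beta$, fix a small $\delta>0$, and insert the factor $e^{RN^2\|\phi-s\|^2}$. The region $d>\eta$ contributes at most $e^{N^2(C_R-\frac14\log^2\beta)}$. By (V2), the region $d\le\eta$, $|m|\ge\delta$ contributes at most $C_R^{N^2}\eta^{(1+\delta^2)N^2/2}$. Both are below the total mass for large $\beta$. Elsewhere $\|\phi-s\|\le\eta+\sqrt{3\delta}$. ∎

### Three fields

A single field thus prefers zero trace. The following gadget, with input $e$, reverses that preference:

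$$T_b(e,y)=b\Big[\sum_{i=1}^3\operatorname{tr}\Gamma(y_i)+\|y_1+y_2+y_3-e\|^2\Big]. \tag{4}$$

Its zeros, for a reflection $e$, are triples of reflections with sum $e$. The algebra of such relations is classical [13]. What matters here is the volume of the approximate solutions.

**Lemma 5.** *For large $b$ and every reflection $e$ with $\operatorname{tr}e=m$, the effective potential of (4) satisfies*
$$F_b(e)-F_b(1)\ge\frac{1-m^2}{12}\log b-C\log\log b .$$

*Proof.* (i) *The integral at $e=1$.* Take projections $\Pi_1+\Pi_2+\Pi_3=1$ of ranks $N/3+O(1)$. The reflections $s_i=1-2\Pi_i$ sum to 1, and $D=s_1+2s_2+4s_3$ has three distinct eigenvalues. Put $\eta_0=b^{-1/2}$ and use the coordinates $(y_1+2y_2+4y_3,\,y_2,\,y_3)$.

Let the first coordinate range over $\mathcal T_{\eta_0}(D)$. Its spectral projections determine a conjugate of $(s_1,s_2,s_3)$. Let $y_2,y_3$ lie within $\eta_0$, in operator norm, of the conjugates of $s_2,s_3$. Then $y_1$ is within $7\eta_0$ of the conjugate of $s_1$, and $T_b\le C$. By (V1) and (V3),

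$$e^{-N^2F_b(1)}\ge C^{-N^2}\eta_0^{(1/3+2)N^2}. \tag{5}$$

(ii) *Reduction to exact reflections.* For general $e$ put $\eta=b^{-1/2}\log b$ and $s_i=\operatorname{sign}y_i$. If one of the norms $\|y_i-s_i\|$ or $\|\sum y_i-e\|$ exceeds $\eta$, then $T_b\ge\frac12\log^2b$. This region contributes at most $e^{N^2(C-\frac14\log^2b)}$, which is negligible.

In the remaining region, fix the traces $m_i=\operatorname{tr}s_i$. There are at most $(N+1)^3$ choices, and $|m_1+m_2+m_3-m|\le4\eta$. By (V2) and conjugation invariance, each choice contributes at most

$$C^{N^2}\eta^{(3+\sum m_i^2)N^2/2}\;\Pr(\|D-D'\|\le4\eta),\qquad D=s_1+s_2,\quad D'=e-s_3 . \tag{6}$$

Here all four reflections are taken independent and uniform, with their given traces.

(iii) *Matching the eigenvectors.* Condition on both spectra. Then $D$ is uniform on its orbit, and it can be coupled within distance $\eta$ to a uniform point of $\mathcal T_\eta(D)$. That point must fall in the ball of radius $5\eta$ around $D'$. So the conditional probability in (6) is at most $(C\eta)^{N^2}e^{-E_\eta(D)}$. The same bound holds with $D'$ in place of $D$. Taking the geometric mean,

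$$\Pr(\|D-D'\|\le4\eta)\le(C\eta)^{N^2}\,\mathbb E\,e^{-E_\eta(D)/2}\;\mathbb E\,e^{-E_\eta(D')/2}. \tag{7}$$

(iv) *The spectra.* The spectrum of $s_1+s_2$ is a Jacobi ensemble [14]. It has $n_0=N|m_1-m_2|/2$ eigenvalues at 0, and $n_2=N|m_1+m_2|/2$ eigenvalues at one of $\pm2$. The others form pairs $\pm2\sqrt{x_j}$, where the $x_j\in(0,1)$ have density proportional to
$$J(x)=\prod_{i<j}(x_i-x_j)^2\prod_jx_j^{n_0}(1-x_j)^{n_2}.$$
Spacing the $x_j$ evenly in $[\frac14,\frac34]$ shows that $\int J\ge C^{-N^2}$.

Compare $e^{E_\eta(D)/2}$ with $J$ factor by factor. Pairs of eigenvalues within the two atoms give $\eta^{(n_0^2+n_2^2)/2}$. Pairs with the same index $j$ give at least $\eta^N$. All other pairs together give at least $J(x)$. Since $n_0^2+n_2^2=N^2(m_1^2+m_2^2)/2$,

$$\mathbb E\,e^{-E_\eta(D)/2}\le C^{N^2}\eta^{-(m_1^2+m_2^2)N^2/4}. \tag{8}$$

The same holds for $D'$, with $m^2+m_3^2$ in the exponent.

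By (6)–(8), the total power of $\eta^{N^2}$ is
$$\frac52+\frac14\sum_im_i^2-\frac{m^2}4\ \ge\ \frac52-\frac{m^2}6-O(\eta).$$
Comparison with the power $7/3$ in (5) proves the lemma. ∎

### The unit

**Lemma 6.** *For every $R$ there are $b$ and $M\ge R$ such that, in the chain with action*
$$M^2\operatorname{tr}\Gamma(e)+\sum_{l=1}^MT_b(e,y^{(l)}),$$
*the distance $\min_\pm\|e\mp1\|$ is $R$-small.*

*Proof.* Fix a small $\delta>0$. By Lemma 5, choose $b$ so that $F_b(s)\ge F_b(1)+1$ for all reflections with $|\operatorname{tr}s|\le1-\delta$. The field $e$ has weight $e^{-N^2G(e)}$, where
$$G(e)=M^2\operatorname{tr}\Gamma(e)+M\big(F_b(e)-F_b(1)\big).$$
By Lemma 3, $G\le C_b$ on the operator norm ball of radius $1/M$ around 1. So the total mass is at least $(C_bM)^{-N^2}$.

Let $s=\operatorname{sign}e$ and $d=\|e-s\|$. For large $M$, Lemma 3 also gives
$$G(e)\ge\tfrac14M^2d^2-C_b+M\big(F_b(s)-F_b(1)\big).$$
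The last term is always at least $-C_bM$. Therefore $G\ge\frac18M^2d^2+M-C_b$ whenever $|\operatorname{tr}s|\le1-\delta$ or $d\ge\delta$, once $M$ is large. The distance to $\pm1$ is at most $d+\sqrt2$. So this region contributes at most $e^{-N^2(M-\log M-C_{b,R})}\le1$ to the exponential moment. Elsewhere the distance is at most $\delta+\sqrt{2\delta}$. ∎

## Simulation of unitary models

### Cubic vertices

Let $h,h_1,h_2,h_3$ denote real affine forms in reflections $s_1,\dots,s_d$. Call $f(s)$ *admissible* if it is a real combination of terms $\operatorname{Re}\operatorname{tr}h_1h_2h_3$ plus a nonnegative combination of terms $\operatorname{tr}h^4$.

**Lemma 7.** *For admissible $f$ and $\epsilon>0$, there is a gadget with inputs $(e,\phi_1,\dots,\phi_d)$ such that $F(1,s)=f(s)\pm\epsilon$ for all reflections $s_1,\dots,s_d$.*

*Proof.* By polarization it suffices to treat $c\operatorname{tr}h^3$ and $c\operatorname{tr}h^4$ with $c>0$. Write $e$ for the constant 1 in each affine form. Then constant, linear and quadratic terms can be put directly into $Q$.

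Consider the gadget $\frac\kappa2\|y-X\|^2-t\operatorname{tr}\log|y|$ with $X=e-\lambda h$. Take $e=1$ and $|\lambda|$ so small that the spectrum of $X$ lies in $[\frac34,\frac54]$. Substitute $y=X+\kappa^{-1/2}g$, where $g$ is a standard GUE matrix. As $\kappa\to\infty$, uniformly in $s$ and in large $N$, the effective potential is

$$\tfrac12\log\kappa-t\operatorname{tr}\log(1-\lambda h)+o(1). \tag{9}$$

To bound the integral below, restrict to $g$ of operator norm at most 3. To bound it above, replace $\log|y|$ by the 2-Lipschitz function $\log\max(|y|,\frac12)$. Then use $2\|g\|\le1+\|g\|^2$ and $\mathbb E\,e^{aN^2\|g\|^2}=(1-2a)^{-N^2/2}$.

Cancel the terms of degree at most two in (9). The choice $t=3c/\lambda^3$ leaves $c\operatorname{tr}h^3+O(\lambda)$. Two such gadgets, with $\pm\lambda$ and $t=2c/\lambda^4$, leave $c\operatorname{tr}h^4+O(\lambda^2)$. Choose $\lambda$ first and then $\kappa$. ∎

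**Proposition 8.** *For admissible $f$ and small $\epsilon>0$, there are a chain and a map $\phi\mapsto(s_1,\dots,s_d)$ that sends $e^{-N^2S}d\phi$ to*
$$B_N\,e^{-N^2(f(s)\pm2\epsilon)}\,\nu^{\otimes d}(ds).$$
*Except with probability $e^{-N^2}$, the fields $\phi_1,\dots,\phi_d$ are within $\epsilon$ of $s_1,\dots,s_d$ up to a common sign. For two given functions $f$, the same $B_N$ can be used.*

*Proof.* Take the gadget of Lemma 7. Add the action of Lemma 6 for $e$, and $\beta\operatorname{tr}\Gamma(\phi_j)$ for each $j$. For large $M$ and $\beta$ the total quadratic form is positive definite, so this is a chain.

Let $\sigma=\operatorname{sign}\operatorname{tr}e$ and $s_j=s(\sigma\phi_j)$. Without the gadget of Lemma 7, the $s_j$ are independent with law $\nu$. They are also independent of
$$\Delta=\|\sigma e-1\|+\sum_j\|\sigma\phi_j-s_j\|,$$
which Lemmas 4 and 6 make $R$-small for any prescribed $R$. Integrating out that gadget gives the factor $e^{-N^2F(e,\phi)}$. By Lemmas 3 and 7,
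$$|F(e,\phi)-f(s)|\le\epsilon+C\Delta(1+\Delta),$$
where $C$ does not depend on $b,M,\beta$. Now apply Lemma 1. The factor $B_N$ depends only on $d,b,M,\beta$. ∎

### Unitary blocks

A *triangle model* has Haar variables $u_j\in U(n)$, each of type 1, 2 or 3. Its action is
$$H_\triangle=\sum_\tau c_\tau\operatorname{Re}\operatorname{tr}(u_iu_ju_l),$$
where the three factors in each term have types 1, 2, 3 in that order.

**Proposition 9.** *For a triangle model and small $\epsilon>0$, there are an admissible $f$ and a map $s\mapsto(u_j)$ that sends $e^{-N^2f}\nu^{\otimes d}$ to*
$$B_N'\,e^{-n^2H_\triangle(u)\pm2\epsilon N^2}\,du.$$
*For two given sets of coefficients $c_\tau$, the same $B_N'$ can be used.*

*Proof.* (i) *The frame.* Take three balanced reflections $z_1,z_2,z_3$, with the admissible penalty $\mathcal P_0=\|z_1z_2-z_3\|^2$. Define affine forms $p_1,\dots,p_4$ by
$$4p_{1,2}=1+z_1\pm(z_2+z_3),\qquad 4p_{3,4}=1-z_1\pm(z_2-z_3).$$
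Choose, measurably in $z$, isometries $\iota_1,\dots,\iota_4:\mathbb C^n\to\mathbb C^N$ with orthogonal ranges that minimize
$$\Delta_0=\sum_a\|p_a-P_a\|,\qquad P_a=\iota_a\iota_a^*.$$

Then $\Delta_0\le C\mathcal P_0^{1/4}+o(1)$. Indeed, $\|[z_1,z_2]\|\le2\mathcal P_0^{1/2}$. So $\operatorname{sign}(z_2+z_1z_2z_1)$, with $\operatorname{sign}0=1$, commutes with $z_1$ and is within $C\mathcal P_0^{1/2}$ of $z_2$. The joint spectral projections of these commuting reflections are within $C\mathcal P_0^{1/2}$ of the $p_a$, and $\operatorname{tr}p_a=\frac14+O(1/N)$. Reassigning $O(N\mathcal P_0^{1/2}+1)$ basis vectors makes the four ranks equal to $n$.

(ii) *The variables.* For each variable of type $a$ take one more balanced reflection $s$. With $a+1$ and $a+2$ read cyclically in $\{1,2,3\}$, put
$$q=p_a+p_{a+1},\qquad \zeta=p_a-p_{a+1},\qquad r=p_{a+2}-p_4,$$
$$\mathcal P(s;p)=\|(s-r+\zeta)^2-2q\|^2 .$$
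This penalty is admissible. Define $u$ as the unitary polar factor of $\iota_a^*s\,\iota_{a+1}$, a block that is almost surely invertible. Put $\hat u=\iota_au\,\iota_{a+1}^*+\iota_{a+1}u^*\iota_a^*$.

For the rest of this step replace $p$ by $P$. The penalty then has minimum $o(1)$, and

$$\Delta_s:=\|s-r-\hat u\|\le C\,\mathcal P(s;P)^{1/4}. \tag{10}$$

To see this, let $X=s-r+\zeta$ and $\theta=\mathcal P(s;P)^{1/4}$. Then
$$\|X(1-q)\|^2=\operatorname{tr}(1-q)(X^2-2q)\le\theta^2 .$$
Hence, up to errors $O(\theta)$ in $\|\cdot\|$, one has $s=qsq+r$ and $(qsq)^2=q$. Up to the same error,
$$X^2-2q=2(P_asP_a-P_{a+1}sP_{a+1}).$$
So the diagonal blocks of $qsq$ are $O(\theta)$, and its off-diagonal block is within $O(\theta)$ of its polar factor. This proves (10).

(iii) *The weights.* Write $r_j$ for the form $r$ belonging to the $j$-th variable, and set $h_j=s_j-r_j$. Take
$$f=\kappa_0\mathcal P_0+\kappa\sum_j\mathcal P(s_j;p)+\frac14\sum_\tau c_\tau\operatorname{Re}\operatorname{tr}h_ih_jh_l .$$
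As reference weight use $\exp\big(-N^2[\kappa_0\mathcal P_0+\kappa\sum_j\mathcal P(s_j;P)]\big)$, and let $B_N'$ be its mass.

All families $(P_a)$ are conjugate, so the integral over each $s_j$ does not depend on $z$. Conjugating $s_j$ by a unitary of the range of $P_a$ preserves the reference weight and $\Delta_{s_j}$, and it multiplies $u_j$ on the left. Hence the $u_j$ are independent Haar unitaries, independent of
$$\Delta=\kappa\Delta_0+\sum_j\Delta_{s_j}.$$
By Lemma 2, $\Delta$ is $R$-small if first $\kappa$ and then $\kappa_0$ are chosen large.

For types 1, 2, 3 one has $\hat u_i\hat u_j\hat u_l=\iota_1u_iu_ju_l\,\iota_1^*$. So $f$ differs from the reference action plus $n^2N^{-2}H_\triangle(u)$ by at most $C\Delta+o(1)$. Lemma 1 completes the proof. It also shows that $\Delta\le\epsilon$ except with probability $e^{-N^2}$. ∎

### Words

*Proof of Theorem 1.* Start with variables $\theta_1,x_1,\dots,x_k$ of type 1 and $\theta_2$ of type 2. Triangle actions and Haar measure are invariant under the transformation
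$$(x,y,z)\mapsto(g_1xg_2^*,\ g_2yg_3^*,\ g_3zg_1^*)$$
of the three types. Use it to set $\theta_1=\theta_2=1$. This turns $x_j$ into $U_j=x_j\theta_1^*$, and it amounts to a new choice of $\iota_2$ and $\iota_3$.

A *gate* takes two existing variables of different types. It adds a variable of the third type, together with the term $\kappa_1\|xyz-1\|^2$. By Haar invariance, the residuals $xyz$ of successive gates are independent of each other and of $U$. Their distances to 1 are $R$-small for large $\kappa_1$, by Lemma 2.

When all residuals equal 1, every variable is a word in $U$, and every word can be produced in every type:

(i) A gate on $\theta_1,\theta_2$ produces the empty word $\theta_3$ of type 3.

(ii) A gate on $w$ and an empty word produces $w^{-1}$ in either other type. Repeating this gives $w^{\pm1}$ in all types.

(iii) A gate on $w$ of type 1 and $w'$ of type 2 produces $(ww')^{-1}$.

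Produce a variable $x_w$ of type 1 for each word in (3), and add $\sum_wc_w\operatorname{Re}\operatorname{tr}(x_w\theta_2\theta_3)$ to the action. This sum differs from $H(U)$ by at most a constant times the sum of the distances of the residuals to 1. By Lemma 1, the resulting triangle model projects to a constant multiple of $e^{-n^2H(U)\pm2\epsilon N^2}dU$.

Apply Proposition 9 and then Proposition 8, with a smaller $\epsilon$. The density bounds compose and give (a). The two exceptional probabilities give (b), for the fields that carry $z_1,z_2,\theta_1,x_1,\dots,x_k$. For (c), repeat the construction with every $c_w$ set to zero. The same gates and the same factors $B_N$, $B_N'$ can be used, so they cancel in the ratio.

Every parameter was chosen by an explicit inequality involving earlier parameters and finitely many absolute constants. Only the threshold for $N$ was left unspecified, and the construction does not use it. The parameters can be taken rational, with the constant in (9) cancelled approximately. This proves the last assertion. ∎

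## Undecidability

The input is the following form of MIP\*=RE [7]; see [8] for its use with traces. From a Turing machine one can compute a two-player game, with a rational question distribution $\rho(x,y)$, answers $a,b\in\{\pm1\}^\ell$ and a winning predicate $D(x,y,a,b)\in\{0,1\}$, such that:

(i) If the machine halts, some finite-dimensional projective measurements satisfy $\sum\rho D\operatorname{tr}(P_a^xQ_b^y)=1$.

(ii) Otherwise every finite-dimensional entangled strategy wins with probability at most $\frac12$.

*Proof of Theorem 2.* Give each question $x$ of the first player $\ell$ unitaries $u^x_1,\dots,u^x_\ell$, and put
$$K^x_a=\prod_{i=1}^\ell\tfrac12(1+a_iu_i^x).$$
For arbitrary unitaries, $\sum_aK_a^{x*}K_a^x=\sum_aK_a^xK_a^{x*}=1$. Define $\tilde K_b^y$ in the same way for the second player, and set
$$\Omega=\sum_{x,y,a,b}\rho(x,y)D(x,y,a,b)\,K_a^x\tilde K_b^{y*}\tilde K_b^yK_a^{x*}.$$
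Then $0\le\Omega\le1$, and $\operatorname{tr}\Omega$ is the value of a strategy on a maximally entangled state. Commuting reflections produce all projective measurements. Let $\omega_n$ be the maximum of $\operatorname{tr}\Omega$ in dimension $n$. If the machine halts, direct sums give $\omega_n\to1$. Otherwise $\omega_n\le\frac12$.

Add one more unitary $U_0$ and take
$$H=B\big[\,\|\tfrac12(U_0+U_0^*)-\Omega\|^2+1-\operatorname{tr}\Omega\,\big].$$
This has the form (3), with rational coefficients, and its minimum is $B(1-\omega_n)$. By (V1), one can compute an integer $B\ge400$ for which
$$n^{-2}\log I_n=-B(1-\omega_n)\pm B/10,$$
$$\mu_n\big(|\operatorname{Re}\operatorname{tr}U_0-\omega_n|>0.02\big)\le e^{-n^2}.$$

Apply Theorem 1 with $\epsilon=10^{-3}$. By (c), the difference of the two limiting free energies is at least $-B/160-\epsilon$ if the machine halts, and at most $-B/32+\epsilon$ otherwise. An algorithm with additive error 1 would separate these cases. This proves the second assertion.

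For the first, let $\phi,\phi'$ be the fields that carry $[U_0]$ and $[1]$. By (a) and (b), with probability tending to one,

$$\operatorname{tr}\phi\phi'=\tfrac12(1+\omega_n)\pm0.02 . \tag{11}$$

To pass to expectations, put $\Xi=\sum_{i,j}(V^{-1})_{ij}\phi_i\phi_j$, so that $\phi_i^2\le C\,\Xi$. Integrate by parts along the vector field $\delta\phi_j=\frac12(\phi_j\Xi^p+\Xi^p\phi_j)$. This is legitimate once $Nt_j>1$ for all $j$. It gives
$$\langle\operatorname{tr}\Xi^{p+1}\rangle=\sum_jt_j\langle\operatorname{tr}\Xi^p\rangle+\langle\mathcal D_p\rangle,$$
where $\mathcal D_p$ is a fixed combination of products of two traces of total degree $2p$. Hölder's inequality gives $|\mathcal D_p|\le C_p\operatorname{tr}\Xi^p$. By induction, all moments have computable bounds that are uniform in $N$. In particular, (11) holds in expectation up to $o(1)$.

Finally multiply every field other than $\phi,\phi'$ by a small rational $\lambda$. The result is again a chain, with the same $t_i$. Odd moments vanish, so
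$$Z_L(N)=1+\langle\operatorname{tr}\phi\phi'\rangle+O(\lambda),$$
with a computable constant. For a suitable $\lambda$ and large $N$, this is $\frac32+\frac12\omega_n\pm0.05$. ∎

## Near the homopolymer

*Proof of Theorem 3.* Start from a chain $(V,t)$ given by Theorem 1, and write $Q$ for the quadratic part of its action. Append two fields with $t=\gamma$, and use the covariance
$$(V\oplus\gamma^{-1}I_2)+u\,\mathbf 1\mathbf 1^T,\qquad u\ge1.$$
Rescaling all fields by $(v/u)^{1/2}$ brings every pairing weight within $\epsilon$ of $v$ when $u$ is large. So it suffices to obtain estimates uniform in $u$.

Write the new fields as $y_+$ and $-y_-$, with $y_\pm>0$. Represent the rank-one term by a Gaussian matrix $\chi$ that shifts every field. Up to a constant, the action becomes
$$Q(\phi-\chi\mathbf 1)-\sum_it_i\operatorname{tr}\log|\phi_i|+\frac{\|\chi\|^2}{2u}+\gamma G,$$
$$G=\|\chi\|^2+\sum_\pm\operatorname{tr}\big[\Gamma(y_\pm)\mp\chi y_\pm\big].$$

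On $y>0$, the function $\Gamma(y)-hy$ is minimized at $y(h)=\frac12(h+\sqrt{h^2+4})$. Its minimum $\psi(h)$ satisfies $\psi(0)=0$ and $\psi'=-y(h)$, so $\psi(h)+\psi(-h)=-h^2/2$. Strong convexity on positive matrices therefore gives
$$G\ge\tfrac12\|\chi\|^2+\tfrac12\sum_\pm\|y_\pm-y(\pm\chi)\|^2 .$$
Also $\gamma G\le C$ within operator distance $\gamma^{-1/2}$ of $(\chi,y_+,y_-)=(0,1,1)$. By (V1), under the action $\gamma G+\|\chi\|^2/2u$, the norm $\|\chi\|$ is $R$-small for large $\gamma$, uniformly in $u$.

For $0<a<1$,
$$|Q(\phi-\chi\mathbf 1)-Q(\phi)|\le aQ(\phi)+C\|\chi\|^2/a .$$
Integrate out $\chi$ and $y_\pm$. Up to a constant and to factors $e^{\pm\epsilon N^2}$, the weight of $\phi$ lies between those of the chains with quadratic parts $(1\pm a)Q$. These are the original chain with all fields rescaled, and their masses differ from $A_L(N)$ by factors $e^{O(a)N^2}$.

The map $\phi\mapsto U$ uses only ordered eigenvectors and the sign of $\operatorname{tr}e$, so it is unchanged by rescaling. Choose $a$ small and then $\gamma$ large. Parts (a) and (b) then carry over, after $\epsilon$ is decreased at the start. ∎

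## Conclusions

A logarithmic interaction at each base changes the nature of the matrix model of RNA.

(i) With signed pairing weights, the model reproduces in equilibrium the probabilities and the free energy of every real polynomial unitary matrix model, to any accuracy on the scale $N^2$. Positive weights arbitrarily close to the homopolymer reproduce the probabilities once two signatures are fixed.

(ii) If the planar free energy exists as a limit for all chains, then by Theorem 1(c) it exists for all the models (3), including Yang–Mills theory on every finite lattice at every coupling.

(iii) The planar recursion of the Gaussian model has no counterpart for general signed weights, since the planar partition function is uncomputable.

The chains constructed here are long, their length depends on the accuracy, and the $W_i$ vary from base to base. Nothing is claimed about the exactly uniform model of [3], or about positive weights without conditioning.

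## References

[1] H. Orland and A. Zee, Nucl. Phys. B **620**, 456 (2002).

[2] G. Vernizzi, H. Orland and A. Zee, Phys. Rev. Lett. **94**, 168103 (2005).

[3] I. Garg, P. Bhadola and N. Deo, arXiv:1103.5601.

[4] R. C. Brower, N. Deo, S. Jain and C.-I Tan, Nucl. Phys. B **405**, 166 (1993); N. Deo, arXiv:cond-mat/0204072.

[5] L. F. Cugliandolo, J. Kurchan, G. Parisi and F. Ritort, Phys. Rev. Lett. **74**, 1012 (1995).

[6] G. De las Cuevas and T. S. Cubitt, Science **351**, 1180 (2016).

[7] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, *MIP\*=RE*, arXiv:2001.04383.

[8] I. Goldbring and B. Hart, *The universal theory of the hyperfinite II₁ factor is not computable*, arXiv:2006.05629.

[9] B. S. Tsirelson, J. Soviet Math. **36**, 557 (1987).

[10] J. Villain, R. Bidaux, J.-P. Carton and R. Conte, J. Physique **41**, 1263 (1980).

[11] A. Guionnet and É. Maurel-Segala, *Matrix models at low temperature*, arXiv:2210.05239.

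[12] S. J. Szarek, *Metric entropy of homogeneous spaces*, Banach Center Publ. **43**, 395 (1998).

[13] S. A. Kruglyak, V. I. Rabanovich and Yu. S. Samoilenko, Funct. Anal. Appl. **36**, 182 (2002).

[14] B. Collins, Probab. Theory Relat. Fields **133**, 315 (2005).
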